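\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}

\newcommand{\df}{\overset{\mathrm{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Proj}{\mathrm{Proj}_{\X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Exact Minimisation of Proximal Polyak-\L{}ojasiewicz Functions Using Random Oracles: How Many Function Values Does a Step Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projected random zeroth-order scheme for minimising proximal Polyak-\L{}ojasiewicz (PL) functions over a convex body is considered. With Gaussian directions and a constant step size, it is only known to reach a neighbourhood of the minimum. It is asked whether this neighbourhood can be removed by changing nothing but the distribution of the directions. Among unbiased oracles that vary Lipschitz continuously with the iterate, those that map every normal cone into itself are shown to give linear convergence. All others have a worst-case error floor proportional to the step size, and no step-size schedule makes their errors summable. On cone reducible sets, the least number of function values per step is shown to be one more than the largest dimension of an indecomposable summand of a normal cone, even if biased oracles are allowed. On an arbitrary convex body, two values suffice if and only if the body is locally described by $C^{1,1}$ inequalities with linearly independent gradients. Thus a ball or a simplex needs two values, while the $\ell_1$ ball in dimension $n\geq3$ needs $n+1$.
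\end{abstract}

\section{Introduction}
Zeroth-order (ZO) methods minimise a function from its values alone. The random oracle of \cite{NS} turns two values into a gradient estimate whose variance is proportional to the squared norm of the gradient, up to a smoothing error. Without constraints, this variance fades as a minimiser is approached. At a constrained minimiser the gradient is usually nonzero, and the noise persists.

Several remedies are known. One may average more and more samples per step \cite{GLZ,FPBS}. One may store a gradient estimate and use it as a control variate, which gives linear convergence under strong convexity \cite{SEGA,Di} or a PL-type condition \cite{Rando}. Coordinate directions need neither device, but their projected versions require the feasible set to be a Cartesian product \cite{KNS,Jin}. Directions adapted to the constraints are used in pattern search and feasible-direction methods \cite{LT,GH}, which replace the projected step by polling or line searches. An estimator adapted to the simplex, with sublinear guarantees, is given in \cite{ZM}.

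The PL inequality \cite{Polyak} and its proximal version \cite{KNS} give linear convergence of gradient methods without convexity. Farzin and Shames \cite{FS} analysed the oracle of \cite{NS} under these conditions. Their bound for the projected scheme contains variance terms that remain when the number of iterations grows and the smoothing parameter vanishes.

In this paper we keep that scheme, with no stored gradient and no acceptance test, and let the random directions depend on the feasible set and the current point. We ask on which sets the neighbourhood can then be removed, and how many function values per step this takes. Theorems~\ref{thm:upper} and~\ref{thm:lower} identify the unbiased oracles that remove it. Theorem~\ref{thm:number} gives the least number of values on all cone reducible sets, a class that includes every polytope. Theorem~\ref{thm:two} characterises the convex bodies on which two values suffice. The product structure turns out to be unnecessary, and the right condition is the linear independence constraint qualification. To the best of our knowledge, these are the first necessary and sufficient conditions of this kind. They concern this particular recursion and are not query lower bounds for arbitrary ZO algorithms.

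Three ideas are borrowed. Linear convergence of stochastic methods whose noise leaves the solution fixed is familiar from \cite{AD,CV}. The use of the Moreau envelope as a Lyapunov function comes from \cite{DD}, and it was combined with proximal PL conditions in \cite{FH}. The link between indecomposable cones and linear maps that preserve their extreme rays is due to Loewy and Schneider \cite{LS}.

Section~\ref{sec:prelim} collects definitions and Section~\ref{sec:prob} states the problems. The results are proved in Section~\ref{sec:main} and applied to examples in Section~\ref{sec:ex}. Conclusions and two auxiliary lemmas close the paper.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\X\subset\R^n$ is a convex body, that is, a compact convex set with nonempty interior, and $d_x$ is its diameter. Sets of lower dimension are treated inside their affine hulls. The normal cone at $x\in\X$ is
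\[
\Nc(x)\df\{\nu:\ip{\nu}{z-x}\leq0\ \text{for all } z\in\X\}.
\]
It is closed and contains no line, so it is generated by its extreme rays. The Euclidean projection satisfies $\Proj(x+\nu)=x$ if and only if $\nu\in\Nc(x)$.

A map is $C^{1,1}$ if its derivative is Lipschitz. For $f\in C^{1,1}(\R^n)$, let $L>0$ be a Lipschitz constant of $\nabla f$, and put $f^\ast=\min_\X f$ and $G=\max_\X\|\nabla f\|$.

\begin{definition}[Proximal PL Functions \cite{KNS,FS}]
The function $f$ is proximal PL (PPL) on $\X$ with constant $l>0$ if, for all $x\in\X$,
\begin{equation}\label{eq:ppl}
-L\min_{z\in\X}\Big\{\ip{\nabla f(x)}{z-x}+\frac L2\|z-x\|^2\Big\}\geq l\,(f(x)-f^\ast).
\end{equation}
\end{definition}
Decreasing $l$ preserves \eqref{eq:ppl}, so we assume $l\leq L$.

\begin{lemma}\label{lm:ppl}
If $f$ is PPL, then $\|\nabla f(x)+\nu\|^2\geq2l(f(x)-f^\ast)$ for all $x\in\X$ and $\nu\in\Nc(x)$.
\end{lemma}
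\begin{proof}
The expression in braces in \eqref{eq:ppl} is at least
$\ip{\nabla f(x)+\nu}{z-x}+\frac L2\|z-x\|^2\geq-\frac1{2L}\|\nabla f(x)+\nu\|^2$.
\end{proof}

\begin{definition}[Random Oracles]\label{def:oracle}
An oracle with $q$ directions consists of a random seed $\omega$ and jointly measurable vectors $u_j=u_j(x,\omega)$ and $v_j=v_j(x,\omega)$, $j=1,\dots,q$, which may depend on $\X$ but not on $f$. For $x\in\X$ and $\mu>0$, let
\begin{equation}\label{eq:oracle}
g_\mu(x)\df\sum_{j=1}^q\frac{f(x+\mu u_j)-f(x)}{\mu}\,v_j,\qquad
A(x)\df\sum_{j=1}^qv_ju_j^T,\qquad g_0(x)\df A(x)\nabla f(x).
\end{equation}
We require $\beta^2\df\sup_xE\big[(\sum_j\|u_j\|^2\|v_j\|)^2\big]<\infty$ and, for some $\Lambda(\omega)$ with $E\Lambda^2<\infty$,
\begin{equation}\label{eq:lip}
\|A(x)\|\leq\Lambda,\qquad\|A(x)-A(y)\|\leq\Lambda\|x-y\|\qquad\text{for all }x,y\in\X.
\end{equation}
The oracle is \emph{unbiased} if $EA(x)=I$ for all $x$. It is \emph{cone preserving} if, almost surely, $A(x)\Nc(x)\subseteq\Nc(x)$ for all $x\in\X$.
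\end{definition}

\begin{rem}
One call uses $q+1$ function values, and $A(x)$ has rank at most $q$. The Gaussian oracle of \cite{NS,FS} has $q=1$, a centred Gaussian $u$ with covariance $B^{-1}$, and $v=Bu$. Spherical, coordinate, orthogonal and mini-batch estimators are also covered. For every oracle, the smoothness of $f$ gives
\begin{equation}\label{eq:fd}
E\|g_\mu(x)-g_0(x)\|^2\leq(\mu L\beta/2)^2,
\end{equation}
and by \eqref{eq:lip} there are constants $M\geq1$ and $\rho\geq0$ such that, for all $x,y\in\X$ and $w\in\R^n$,
\begin{equation}\label{eq:M}
E\|A(x)w\|^2\leq M\|w\|^2,\qquad E\|(A(x)-A(y))w\|^2\leq M\rho^2\|x-y\|^2\|w\|^2.
\end{equation}
\end{rem}

\begin{definition}[Corner Index]
A sum of convex cones is \emph{direct}, written $\Cc_1\oplus\dots\oplus\Cc_m$, if their linear spans are independent. A cone is \emph{indecomposable} if it is not a direct sum of two nonzero cones. The \emph{corner index} $q(\X)$ is the least $q\geq1$ such that every normal cone of $\X$ is a direct sum of cones of dimension at most $q$.
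\end{definition}

\begin{definition}[Cone Reducible Sets, cf.\ \cite{BS}]\label{def:red}
The set $\X$ is \emph{cone reducible} if every $p\in\X$ has a neighbourhood $W$, a closed convex cone $\Cc\subseteq\R^n$, and a $C^{1,1}$ map $\phi:W\to\R^n$ with $\phi(p)=0$ and invertible Jacobian, such that $\X\cap W=\phi^{-1}(\Cc)$.
\end{definition}
Every polytope is cone reducible, with $\phi(x)=x-p$.

\begin{definition}[LICQ Sets]
The set $\X$ satisfies the \emph{linear independence constraint qualification} (LICQ) if, near each boundary point $p$, it equals $\{x:c_1(x)\leq0,\dots,c_m(x)\leq0\}$ for some $C^{1,1}$ functions that vanish at $p$ and have linearly independent gradients there.
\end{definition}

\section{Problems of Interest}\label{sec:prob}
We consider the problem $\min_{x\in\X}f(x)$ for a PPL function $f$. Algorithm~\ref{alg} is the constrained scheme of \cite{FS} with a general oracle. The step sizes are deterministic and positive, and we write $\Phi_k\df Ef(x_k)$.

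\begin{algorithm}[ht]
\caption{$\mathrm{RSc}_\mu$ with a general oracle}\label{alg}
\begin{algorithmic}[1]
\State Input: $x_0\in\X$, $\mu\geq0$, step sizes $h_k$
\For{$k=0,1,\dots$}
\State Draw an independent seed $\omega_k$ and form $g_\mu(x_k)$ by \eqref{eq:oracle}
\State $\bar x_{k+1}=x_k-h_kg_\mu(x_k)$
\State $x_{k+1}=\Proj(\bar x_{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

The positive results will give linear convergence for every PPL function. The negative results will exclude a much weaker property, which involves only the \emph{test functions}
\begin{equation}\label{eq:test}
f(x)=\frac\alpha2\|x-a\|^2,\qquad\alpha\in[1/2,1],\quad\mathrm{dist}(a,\X)\leq1.
\end{equation}
These satisfy \eqref{eq:ppl} with $L=l=\alpha$, and they have $G\leq1+d_x$.

\begin{definition}[Fast Oracles]
An oracle is \emph{fast} if there is a step-size sequence for which Algorithm~\ref{alg} with $\mu=0$ satisfies $\sum_k(\Phi_k-f^\ast)<\infty$ for every test function and every $x_0\in\X$.
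\end{definition}

Setting $\mu=0$ isolates the error caused by the random directions. By \eqref{eq:lip}, \eqref{eq:fd} and induction on $k$, each $\Phi_k$ is continuous at $\mu=0$, so any bound valid for small positive $\mu$ passes to this limit.

Our first problem is to decide which oracles are fast. The second is to find the least $q$ for which a fast oracle exists on a given $\X$.

\section{Main Results}\label{sec:main}
\subsection{Cone-Preserving Oracles}
A cone-preserving oracle may have a large variance at a minimiser, but the projection removes all of that noise. A step can still increase $f$, so we measure progress by the Moreau envelope.

\begin{theorem}\label{thm:upper}
Let $f$ be PPL and let the oracle be unbiased and cone preserving. Put $K=2L+\rho G$ and take $h_k=h\leq1/(32MK)$. Then, for all $k\geq0$,
\[
\Phi_k-f^\ast\leq\varepsilon_k+G\sqrt{\frac{2\varepsilon_k}{K}},\qquad
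\varepsilon_k\df\Big(1-\frac{hl}4\Big)^k(f(x_0)-f^\ast)+\frac{5\mu^2L^2\beta^2}{2l}.
\]
In particular, the oracle is fast.
\end{theorem}
\begin{proof}
Define
\begin{equation}\label{eq:env}
\psi(x)\df\min_{z\in\X}\Big\{f(z)+\frac K2\|z-x\|^2\Big\}.
\end{equation}
Condition on $x_k=x$. Let $\hat x$ be the minimiser in \eqref{eq:env}, which is unique since $K>L$, and let $r=x-\hat x$. Optimality gives
\[
\nu\df Kr-\nabla f(\hat x)\in\Nc(\hat x).
\]
Since $x\in\X$, we have $\ip{\nu}{r}\leq0$. Hence $\|\nu\|^2\leq-\ip{\nu}{\nabla f(\hat x)}$, so $\|\nu\|\leq G$. Lemma~\ref{lm:ppl} at $\hat x$, together with $l\leq K$, gives
\begin{equation}\label{eq:envpl}
f(\hat x)-f^\ast\leq\frac{K^2}{2l}\|r\|^2,\qquad\psi(x)-f^\ast\leq\frac{K^2}{l}\|r\|^2.
\end{equation}

Cone preservation implies $\hat x=\Proj(\hat x+hA(\hat x)\nu)$ almost surely, where $A(\hat x)$ is evaluated at the same seed as $A(x)$. The projection is nonexpansive, so
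\[
\|x_{k+1}-\hat x\|\leq\|r-h(g_\mu(x)+A(\hat x)\nu)\|=\|r-h(D+b)\|,
\]
where $b=g_\mu(x)-g_0(x)$ and
\[
D=A(x)w+(A(\hat x)-A(x))\nu,\qquad w=\nabla f(x)+\nu=Kr+\nabla f(x)-\nabla f(\hat x).
\]
Unbiasedness gives $ED=w$, and $\ip{w}{r}\geq(K-L)\|r\|^2\geq\frac K2\|r\|^2$. By \eqref{eq:M},
\[
(E\|D\|^2)^{1/2}\leq\sqrt M\,(K+L+\rho G)\|r\|\leq2\sqrt M\,K\|r\|.
\]
Put $\bar b=\mu L\beta/2$. Using \eqref{eq:fd}, the inequality $2\bar b\|r\|\leq\frac K4\|r\|^2+\frac4K\bar b^2$, and the bound on $h$, we obtain
\begin{align*}
E\|x_{k+1}-\hat x\|^2&\leq(1-hK+8h^2MK^2)\|r\|^2+2h\bar b\|r\|+2h^2\bar b^2\\
&\leq\Big(1-\frac{hK}2\Big)\|r\|^2+\frac{5h\bar b^2}K.
\end{align*}
Now $\psi(x_{k+1})\leq f(\hat x)+\frac K2\|x_{k+1}-\hat x\|^2$. With \eqref{eq:envpl}, this yields
\[
E\psi(x_{k+1})-f^\ast\leq\psi(x)-f^\ast-\frac{hK^2}4\|r\|^2+\frac{5h\bar b^2}2
\leq\Big(1-\frac{hl}4\Big)(\psi(x)-f^\ast)+\frac{5h\bar b^2}2.
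\]
Removing the conditioning, iterating, and using $\psi(x_0)\leq f(x_0)$ gives $E\psi(x_k)-f^\ast\leq\varepsilon_k$. Finally,
\[
f(x)\leq f(\hat x)+G\|r\|\leq\psi(x)+G\sqrt{2(\psi(x)-f^\ast)/K},
\]
and Jensen's inequality gives the stated bound. All test functions have $K\leq2+\rho(1+d_x)$, so one constant step size makes all their errors summable when $\mu=0$.
\end{proof}

\begin{rem}[Complexity and Parameter Selection]\label{rem:complexity}
Given $\epsilon>0$, let $\epsilon'=\min\{\epsilon/2,K\epsilon^2/(8G^2)\}$. With $h=1/(32MK)$ and $\mu\leq\sqrt{l\epsilon'/5}/(L\beta)$, the last iterate satisfies $\Phi_N-f^\ast\leq\epsilon$ once
\[
N\geq\frac{128M(2L+\rho G)}l\,\log\frac{2(f(x_0)-f^\ast)}{\epsilon'}.
\]
Neither the step size nor the number of directions depends on $\epsilon$.
\end{rem}

\subsection{All Other Oracles}
Let $\Rc$ be the set of boundary points $y$ of $\X$ that belong to a closed ball of positive radius contained in $\X$. At such a point $\Nc(y)=\R_+\nu(y)$, where $\nu(y)$ is the outer unit normal of the ball (Lemma~\ref{lm:normals} in the appendix). It suffices to test cone preservation at these points.

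\begin{lemma}\label{lm:rays}
Suppose that, for each $y\in\Rc$, almost surely $A(y)\nu(y)\in\R_+\nu(y)$. Then, almost surely, for every $p\in\X$ the matrix $A(p)$ maps each extreme ray of $\Nc(p)$ into itself. In particular, the oracle is cone preserving.
\end{lemma}
\begin{proof}
Choose a countable dense subset of $\{(y,\nu(y)):y\in\Rc\}$. Almost surely, the relation $A(y)\nu\in\R_+\nu$ holds on all of it. By continuity of $A$, it then holds on the closure. By Lemma~\ref{lm:normals}(b), the closure contains every pair $(p,\nu)$ in which $\nu$ is a unit vector on an extreme ray of $\Nc(p)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\mu=0$, and suppose that the oracle, biased or not, is not cone preserving.
\begin{enumerate}
\item[(i)] There are a test function and a constant $c>0$ such that, for every $x_0\in\X$ and every constant step size $h\in(0,1]$,
\[
\liminf_{N\to\infty}\frac1{N+1}\sum_{k=0}^N(\Phi_k-f^\ast)\geq ch.
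\]
\item[(ii)] The oracle is not fast.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:rays}, there is $y\in\Rc$, with $\nu=\nu(y)$, such that $\xi\df A(y)\nu$ lies outside $\R_+\nu$ with positive probability. Translate so that $y=0$, and let $R$ be the radius of the touching ball. The test function $f(x)=\frac12\|x-\nu\|^2$ satisfies
\[
f(x)-f^\ast=\tfrac12\|x\|^2+\ip{-\nu}{x},
\]
and both terms are nonnegative on $\X$. Put $\delta_k=\Phi_k-f^\ast$. Let $A_k,\Lambda_k,\xi_k$ denote the values of $A,\Lambda,\xi$ at the seed $\omega_k$.

We have $\bar x_{k+1}=x_k+h_kA_k(x_k)(\nu-x_k)$, and \eqref{eq:lip} gives
\[
\|A_k(x_k)(\nu-x_k)-\xi_k\|\leq2\Lambda_k\|x_k\|.
\]
The vector $\eta_k=\bar x_{k+1}-x_{k+1}$ belongs to $\Nc(x_{k+1})$, and $\|\eta_k\|\leq\|\bar x_{k+1}-x_k\|\leq h_k\Lambda_k(1+d_x)$. By Lemma~\ref{lm:normals}(a), $\eta_k$ is within $2\|\eta_k\|\|x_{k+1}\|/R$ of $\|\eta_k\|\nu$. Since $E\|x_k\|^2\leq2\delta_k$, the Cauchy--Schwarz inequality gives
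\begin{equation}\label{eq:rec}
x_{k+1}=x_k+h_k\xi_k-\|\eta_k\|\nu+h_k\theta_k,\qquad E\|\theta_k\|\leq C\big(\sqrt{\delta_k}+\sqrt{\delta_{k+1}}\big),
\end{equation}
where $C$ depends only on $R$, $d_x$ and $E\Lambda^2$. At least one of the following cases occurs.

\emph{Case 1: $\kappa_1\df E\max\{\ip{-\nu}{\xi},0\}>0$.} Take the inner product of \eqref{eq:rec} with $-\nu$. Since $\ip{-\nu}{x_k}$ and $\ip{-\nu}{x_{k+1}}$ are nonnegative,
\[
\ip{-\nu}{x_{k+1}}\geq h_k\max\{\ip{-\nu}{\xi_k},0\}-h_k\|\theta_k\|.
\]
Taking expectations,
\begin{equation}\label{eq:case1}
\kappa_1h_k\leq\delta_{k+1}+Ch_k\big(\sqrt{\delta_k}+\sqrt{\delta_{k+1}}\big).
\end{equation}

\emph{Case 2: for some unit vector $\tau\perp\nu$, the variable $\zeta=\ip{\tau}{\xi}$ is not almost surely zero.} The variables $\zeta_j=\ip{\tau}{\xi_j}$ are independent copies of $\zeta$. There is $\kappa_2>0$ such that every finite sum satisfies
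\[
E\Big|\sum_jh_j\zeta_j\Big|\geq\kappa_2\Big(\sum_jh_j^2\Big)^{1/2}.
\]
If $E\zeta\neq0$, this follows from Jensen's inequality. If $E\zeta=0$, the Marcinkiewicz--Zygmund inequality \cite[Section 10.3]{CT} bounds the left side below by an absolute constant times $E(\sum_jh_j^2\zeta_j^2)^{1/2}$. By convexity of the norm, this expectation is at least $E|\zeta|\,(\sum_jh_j^2)^{1/2}$. Now take the inner product of \eqref{eq:rec} with $\tau$ and sum. For all $k<k'$,
\begin{equation}\label{eq:case2}
\kappa_2\Big(\sum_{j=k}^{k'-1}h_j^2\Big)^{1/2}\leq\sqrt{2\delta_k}+\sqrt{2\delta_{k'}}+C\sum_{j=k}^{k'-1}h_j\big(\sqrt{\delta_j}+\sqrt{\delta_{j+1}}\big).
\end{equation}

\emph{Proof of (i).} Call the lower limit $\sigma^2$, and pass to a sequence of $N$ that attains it. The $\delta_k$ are bounded. So, for each fixed $i$, the average of $\sqrt{\delta_{k+i}}$ over $0\leq k\leq N$ has upper limit at most $\sigma$. In Case 1, averaging \eqref{eq:case1} gives $\kappa_1h\leq\sigma^2+2Ch\sigma$, so $\sigma^2\geq\kappa_1h/2$ or $\sigma\geq\kappa_1/(4C)$. In Case 2, averaging \eqref{eq:case2} with $k'=k+\lceil1/h\rceil$ gives $\kappa_2\sqrt h\leq(2\sqrt2+4C)\sigma$. In both cases $\sigma^2\geq ch$.

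\emph{Proof of (ii).} Suppose that a sequence $(h_k)$ makes the oracle fast. Then $\sum_k\delta_k<\infty$. In Case 1, \eqref{eq:case1} gives $\kappa_1h_k\leq2\delta_{k+1}$ for large $k$, so $\sum_kh_k<\infty$. In Case 2, the last term of \eqref{eq:case2} is at most
\[
2C\Big(\sum_{j=k}^{k'-1}h_j^2\Big)^{1/2}\Big(\sum_{j\geq k}\delta_j\Big)^{1/2},
\]
which for large $k$ is at most half of the left side. Letting $k'\to\infty$ gives $\sum_{j\geq k}h_j^2\leq8\delta_k/\kappa_2^2$ for large $k$. Summing over $k$ gives $\sum_jjh_j^2<\infty$. In both cases, using the Cauchy--Schwarz inequality in the second,
\begin{equation}\label{eq:short}
h_k\to0,\qquad\sum_{j<k}h_j=\mathcal O\big(\sqrt{\log k}\big).
\end{equation}

We show that such steps are too short for a function \eqref{eq:test} with $a$ in the interior of $\X$. For each $j$ and each seed, $\det(I-\alpha h_jA_j(a))$ is a nonzero polynomial in $\alpha$. By Fubini's theorem, we can fix $\alpha\in[1/2,1]$ such that all the matrices $I-\alpha h_jA_j(a)$ are invertible almost surely. Choose $k_0$ with $h_kE\Lambda\leq1/2$ for $k\geq k_0$.

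The $j$th step fixes $a$ and has derivative $I-\alpha h_jA_j(a)$ there. Thus, almost surely, $x_{k_0}\neq a$ for all $x_0\neq a$ in a random neighbourhood of $a$. Hence some deterministic $x_0$ has $E\|x_{k_0}-a\|>0$. Moreover, $\|x_{k+1}-x_k\|\leq h_k\Lambda_k\|x_k-a\|$, and $\Lambda_k$ is independent of $x_k$. For $k\geq k_0$, therefore,
\[
E\|x_{k+1}-a\|\geq(1-h_kE\Lambda)\,E\|x_k-a\|\geq e^{-2h_kE\Lambda}\,E\|x_k-a\|.
\]
By \eqref{eq:short}, $\Phi_k-f^\ast\geq\frac14(E\|x_k-a\|)^2\geq\exp(-\mathcal O(\sqrt{\log k}))$. This is not summable, a contradiction.
\end{proof}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, an unbiased oracle is fast if and only if it is cone preserving.

\begin{rem}[The Gaussian Oracle]
Let $n\geq2$, $y\in\Rc$, $\nu=\nu(y)$ and $0\neq\tau\perp\nu$. For the Gaussian oracle, $\ip{\tau}{A\nu}=\ip{B\tau}{u}\ip{\nu}{u}$ is a product of two independent nondegenerate Gaussian variables. Hence neither this oracle nor any fixed mini-batch of it is cone preserving. Some neighbourhood is therefore unavoidable in \cite[Theorem 2]{FS}, on every convex body and for every $B$.
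\end{rem}

\begin{rem}[Size of the Neighbourhood]
The order $h$ in Theorem~\ref{thm:lower} is sharp for unbiased oracles. Let $f$ be PPL, take $\mu=0$, use $K=2L$ in \eqref{eq:env}, and put $\Delta=f(x)-f(\hat x)$. Since $\psi(x)\leq f(x)$, we have $\Delta\geq L\|r\|^2$. Thus $\ip{\nabla f(x)}{r}\geq\Delta-\frac L2\|r\|^2\geq\Delta/2$. From $\|x_{k+1}-\hat x\|\leq\|r-hg_0(x)\|$ we get
\[
E\psi(x_{k+1})\leq\psi(x)-hL\Delta+h^2LMG^2.
\]
Also, $f(x)-f^\ast\leq3L\Delta/l$ by \eqref{eq:envpl}. Summing over $k$ shows that the average error has upper limit at most $3hLMG^2/l$.
\end{rem}

\subsection{The Number of Function Values}
We next determine how small the rank of a fast oracle can be.

\begin{theorem}\label{thm:number}
\leavevmode
\begin{enumerate}
\item[(i)] On any convex body, every fast oracle, biased or not, has $q\geq q(\X)$.
\item[(ii)] If $\X$ is cone reducible, there is an unbiased cone-preserving oracle with $q=q(\X)$.
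\end{enumerate}
Hence, on a cone reducible set, $q(\X)+1$ function values per step give linear convergence for every PPL function in the sense of Theorem~\ref{thm:upper}. With fewer values, no oracle and step-size sequence make the errors summable on all test functions.
\end{theorem}
\begin{proof}
(i) A fast oracle is cone preserving by Theorem~\ref{thm:lower}, so the conclusion of Lemma~\ref{lm:rays} holds. Fix a boundary point $p$. By repeated splitting, write $\Nc(p)=\Cc_1\oplus\dots\oplus\Cc_m$ with nonzero indecomposable cones. Each $\Cc_i$ is a face of $\Nc(p)$, so it is generated by extreme rays of $\Nc(p)$. Almost surely, all these rays consist of eigenvectors of $A(p)$ with nonnegative eigenvalues.

Eigenspaces of distinct eigenvalues are independent. Grouping the extreme rays of $\Cc_i$ by eigenvalue thus expresses $\Cc_i$ as a direct sum, so there is only one group. Consequently,
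\begin{equation}\label{eq:scalar}
A(p)w=\lambda_iw\quad\text{for all }w\in\mathrm{span}\,\Cc_i,
\end{equation}
with a random scalar $\lambda_i\geq0$.

Suppose that $\lambda_i=0$ almost surely. Take a unit vector $\nu\in\Cc_i$ and the test function $f(x)=\frac12\|x-p+\nu\|^2$. Then $g_0(p)=A(p)\nu=0$, so the algorithm started at $p$ never moves. But $-\nabla f(p)=-\nu\notin\Nc(p)$, so $p$ is not a minimiser. This contradicts fastness. Hence $\lambda_i>0$ with positive probability, and on that event $q\geq\mathrm{rank}\,A(p)\geq\dim\Cc_i$. As $p$ and $i$ were arbitrary, $q\geq q(\X)$.

(ii) Fix $p\in\X$ and take $W,\Cc,\phi$ from Definition~\ref{def:red}. Let $J(x)$ be the Jacobian of $\phi$ and $\Cc^\circ$ the polar cone of $\Cc$. Since $J(x)$ carries the tangent cone of $\X$ at $x$ onto that of $\Cc$ at $\phi(x)$, for $x\in\X$ near $p$ we have
\begin{equation}\label{eq:chart}
\Nc(x)=J(x)^T\{\eta\in\Cc^\circ:\ip{\eta}{\phi(x)}=0\}.
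\end{equation}
In particular, $\Cc^\circ=J(p)^{-T}\Nc(p)$ is a direct sum of cones of dimension at most $q(\X)$. Complete their spans by lines to a direct sum decomposition of $\R^n$, and let $P_1,\dots,P_s$ be the associated linear projections. Then $P_i\Cc^\circ\subseteq\Cc^\circ$.

If $\eta$ lies in the set in braces in \eqref{eq:chart}, the numbers $\ip{P_i\eta}{\phi(x)}$ are nonpositive and sum to zero. So they all vanish, and each $P_i\eta$ lies in that set too. It follows that the matrices
\[
A_{p,i}(x)\df J(x)^TP_iJ(x)^{-T}
\]
map $\Nc(x)$ into itself. They have rank at most $q(\X)$ and sum to $I$. On a small neighbourhood $W_p$ of $p$ they are bounded and Lipschitz.

Cover $\X$ by finitely many $W_p$, and take a Lipschitz partition of unity $\{\chi_p\}$ on $\X$ with compact supports in these sets. Draw one of the resulting $S$ pairs $(p,i)$ uniformly. Set $A(x)=S\chi_p(x)A_{p,i}(x)$ on $W_p$, and $A(x)=0$ elsewhere. Writing $P_i$ as a sum of at most $q(\X)$ matrices of rank one gives bounded directions $u_j,v_j$. This oracle satisfies Definition~\ref{def:oracle}, and it is unbiased and cone preserving.
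\end{proof}

\begin{rem}[The Role of Continuity]
For unbiased oracles, an obstruction remains without \eqref{eq:lip}. Suppose that $EA(p)=I$ and that, with $\mu=0$, a step from $p$ almost surely stays at $p$ for each test function minimised there. Then $A(p)\nu\in\Nc(p)$ almost surely for each $\nu\in\Nc(p)$. A random vector in a cone whose mean lies on an extreme ray lies on that ray almost surely. Applying this to a countable dense set of extreme rays gives \eqref{eq:scalar} with $E\lambda_i=1$. So if $q<q(\X)$, some minimiser is left with positive probability, however the directions depend on $x$.
\end{rem}

\subsection{Two Function Values}
For $q=1$, the case studied in \cite{FS}, no regularity of $\X$ has to be assumed. The existence of a fast oracle forces it.

\begin{theorem}\label{thm:two}
For any convex body $\X$, the following are equivalent.
\begin{enumerate}
\item[(a)] There is a fast oracle with $q=1$.
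\item[(b)] There is an unbiased cone-preserving oracle with $q=1$.
\item[(c)] $\X$ satisfies LICQ.
\end{enumerate}
For a polytope, they hold if and only if it is simple, that is, every vertex lies on exactly $n$ facets.
\end{theorem}
\begin{proof}
Assume (c). Complete $c_1,\dots,c_m$ by affine functions to a local coordinate map $\phi$. This shows that $\X$ is cone reducible, with $\Cc=\R_-^m\times\R^{n-m}$. Each normal cone is a direct sum of rays, so Theorem~\ref{thm:number}(ii) gives (b). Theorem~\ref{thm:upper} shows that (b) implies (a).

Assume (a), and fix a boundary point $p$. By the proof of Theorem~\ref{thm:number}(i), $\Nc(p)$ is generated by linearly independent vectors $\nu_1,\dots,\nu_m$. That proof also provides, for each $i$, a realisation $A^i(\cdot)$ of $A(\cdot)$ with these properties: it is Lipschitz, it has rank at most one, it maps every extreme ray of every normal cone into itself, and $A^i(p)\nu_i=\lambda_i\nu_i$ with $\lambda_i>0$. The rank bound forces $A^i(p)\nu_j=0$ for $j\neq i$.

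Thus no unit vector of $\Nc(p)$ is annihilated by all the $A^i(p)$. Since $\Nc$ has a closed graph, compactness gives the same statement for $\Nc(y)$ and the $A^i(y)$ at boundary points $y$ near $p$. For such $y$, the vector $n_i(y)\df A^i(y)\nu_i$ is nonzero and spans the range of $A^i(y)$. If $\Nc(y)$ is a single ray $\R_+\nu$, then some $A^i(y)\nu$ is a nonzero multiple of $\nu$. Hence $\nu$ is parallel to one of the $n_i(y)$.

Place the origin in the interior of $\X$. Let $\gamma(x)=\min\{t\geq0:x\in t\X\}$ be the gauge of $\X$, and let $y(x)=x/\gamma(x)$. Then
\[
\partial\gamma(x)=\{\nu\in\Nc(y(x)):\ip{\nu}{y(x)}=1\}.
\]
Since $\ip{n_i(p)}{p}>0$, the vector fields
\[
w_i(x)\df\frac{n_i(y(x))}{\ip{n_i(y(x))}{y(x)}}
\]
are Lipschitz near $p$. The vectors $w_i(p)$ are linearly independent and lie in $\partial\gamma(p)$. If $\gamma$ is differentiable at a point $x$ near $p$, then $\Nc(y(x))$ is a ray, so $\nabla\gamma(x)=w_i(x)$ for some $i$. By Lemma~\ref{lm:max} in the appendix, $\gamma=\max_ic_i$ near $p$, with $c_i\in C^{1,1}$, $c_i(p)=1$ and $\nabla c_i(p)=w_i(p)$. Since $\X=\{\gamma\leq1\}$, the functions $c_i-1$ establish (c).

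Finally, a polytope has $q(\X)=1$ exactly when the facet normals at each vertex are linearly independent. The last claim therefore follows from Theorem~\ref{thm:number}.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}
The following scenarios are worked out analytically. The first two give explicit fast oracles with two function values, and the last two compute the corner index.

\paragraph*{Scenario 1 (Euclidean ball)}
Let $\X=\{\|x\|\leq R\}$, $z=x/R$ and $S=I-zz^T$. Toss a fair coin. On heads, take $u=z$ and $v=2(2-\|z\|^2)z$, so that $A=2(I-S^2)$. On tails, draw a standard Gaussian vector $\xi$ and take $u=S\xi$ and $v=2u$. Then $EA=I$. On the sphere $Sz=0$, so $Az$ is either $2z$ or $0$, and the oracle is cone preserving.

We have $\|S\|\leq1$, the map $x\mapsto S$ is $(2/R)$-Lipschitz, and $E\|\xi\xi^Tw\|^2=(n+2)\|w\|^2$. Hence \eqref{eq:M} holds with $M=4(n+2)$ and $\rho=4/R$. By Remark~\ref{rem:complexity}, every PPL function is minimised to accuracy $\epsilon$ with
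\[
\mathcal O\Big(\frac{n(L+G/R)}l\log\frac1\epsilon\Big)
\]
function values as $\epsilon\to0$.

\paragraph*{Scenario 2 (Simplex)}
Let $\X$ be the convex hull of $e_1,\dots,e_m\in\R^m$, with all directions taken in $\mathbf 1^\perp$. Draw $i$ uniformly and take
\[
u=e_i-x,\qquad v=me_i-\mathbf 1.
\]
For $w\perp\mathbf 1$ we have $EAw=\sum_i(w_i-\ip{x}{w})(e_i-\mathbf 1/m)=w$. If $\nu\in\Nc(x)$, then $\ip{\nu}{e_i-x}\leq0$, with equality when $x_i>0$. When $x_i=0$, we have $-v\in\Nc(x)$. In both cases $A\nu\in\Nc(x)$. Also $E\|Aw\|^2=(m-1)(\|w\|^2+m\ip{x}{w}^2)$, and \eqref{eq:M} holds with $M=m^2$ and $\rho=1$. For $\mu\leq1$ all queries are feasible.

\paragraph*{Scenario 3 ($\ell_1$ ball)}
Let $\X=\{\|x\|_1\leq1\}$ with $n\geq3$. The extreme rays of $\Nc(e_1)$ are spanned by the vectors $(1,s)$ with $s\in\{-1,1\}^{n-1}$. In a direct sum, each extreme ray lies in one summand, and hence so does each minimal linearly dependent set of extreme vectors. The four vertices of any square face of the cube form such a set. Every edge lies in a square face, so all extreme rays lie in the same summand and $q(\X)=n$. A fast oracle therefore needs $n+1$ values per step, as many as a full finite-difference gradient.

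\paragraph*{Scenario 4 (Positive semidefinite matrices of unit trace)}
For real symmetric matrices of order $m\geq2$, this set has dimension $m(m+1)/2-1$. Near a point of rank $r\geq1$, it is described by positive semidefiniteness of a Schur complement of order $m-r$. The Schur complement has surjective derivative on the unit-trace hyperplane, so the set is cone reducible. The normal cone there is linearly isomorphic to the positive semidefinite cone of order $m-r$. That cone is indecomposable, because $aa^T$, $bb^T$ and $(a\pm b)(a\pm b)^T$ form a minimal dependent set whenever $a$ and $b$ are independent. Taking $r=1$ shows that exactly $m(m-1)/2+1$ values per step are needed.

\section{Conclusion and Future Research Directions}
The neighbourhood in the convergence bound of the projected random ZO scheme was traced to the action of the oracle on the normal cones. Among unbiased oracles, it disappears exactly for those that preserve these cones. The number of function values that this requires was determined for cone reducible sets, and two values were shown to suffice precisely under LICQ.

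Three questions remain open. The first is the exact count on sets that are not cone reducible. There $q(\X)+1$ can be too small: for $1<p<2$ and $n\geq2$, the $\ell_p$ ball has corner index one but fails LICQ, because its normal is not Lipschitz. The second is to find the best constants $M$ and $\rho$ for a given set. The third is to extend the count to oracles that choose directions adaptively within a step or combine the measured differences nonlinearly.

\appendix
\section{Auxiliary Lemmas}
The first lemma records standard facts of convex geometry in the form needed above.

\begin{lemma}\label{lm:normals}
\leavevmode
\begin{enumerate}
\item[(a)] Let a ball of radius $R$ contained in $\X$ touch the boundary at $y$, with outer unit normal $\nu(y)$. Then $\Nc(y)=\R_+\nu(y)$, and $\|\eta-\nu(y)\|\leq2\|x-y\|/R$ for every $x\in\X$ and every unit vector $\eta\in\Nc(x)$.
\item[(b)] If $\nu$ is a unit vector on an extreme ray of $\Nc(p)$, then $(p,\nu)$ lies in the closure of $\{(y,\nu(y)):y\in\Rc\}$.
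\end{enumerate}
\end{lemma}
\begin{proof}
(a) The point $y-R\nu(y)+R\eta$ belongs to $\X$, so
\[
\frac R2\|\eta-\nu(y)\|^2=R(1-\ip{\eta}{\nu(y)})\leq\ip{\eta}{x-y}.
\]
Taking $x=y$ shows that the nonzero cone $\Nc(y)$ equals $\R_+\nu(y)$. Thus $\ip{\nu(y)}{x-y}\leq0$, and the right side is at most $\ip{\eta-\nu(y)}{x-y}\leq\|\eta-\nu(y)\|\|x-y\|$.

(b) Let $Z$ be the set of vectors $z$ such that $(p,z)$ lies in the closure. It is a compact set of unit vectors in $\Nc(p)$. For an interior point $x^\circ$, the numbers $\ip{z}{x^\circ-p}$ are negative and bounded away from zero on $Z$. Hence the convex cone generated by $Z$ is closed. It suffices to show that this cone is $\Nc(p)$.

Otherwise, separation gives $\nu'\in\Nc(p)$ and $d$ with $\ip{\nu'}{d}>0\geq\ip{z}{d}$ for all $z\in Z$. After adding a small positive multiple of $x^\circ-p$ to $d$, we may assume $\ip{z}{d}<0$ on $Z$.

Let $x$ be an interior point, and write $\varrho$ for the distance to the boundary. The ray $x+td$ leaves $\X$ no later than $t=\ip{\nu'}{p-x}/\ip{\nu'}{d}$. Before leaving, it passes through an interior point $x'=x+td$ with $t>0$ and $\varrho(x')<\varrho(x)$. A boundary point $y$ nearest to $x'$ belongs to $\Rc$, and
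\[
\ip{\nu(y)}{y-x'}=\varrho(x')<\varrho(x)\leq\ip{\nu(y)}{y-x}.
\]
So $\ip{\nu(y)}{d}>0$. As $x\to p$, both $x'$ and $y$ tend to $p$. A limit point $z$ of $\nu(y)$ then lies in $Z$ and has $\ip{z}{d}\geq0$, a contradiction.
\end{proof}

\begin{lemma}\label{lm:max}
Let $\gamma:\R^n\to\R$ be convex. Let $w_1,\dots,w_m$ be Lipschitz vector fields near $p$ whose values at $p$ are linearly independent and lie in $\partial\gamma(p)$. Suppose that $\nabla\gamma(x)\in\{w_1(x),\dots,w_m(x)\}$ at each point of differentiability near $p$. Then $\gamma=\max_ic_i$ near $p$, for some $C^{1,1}$ functions with $c_i(p)=\gamma(p)$ and $\nabla c_i(p)=w_i(p)$.
\end{lemma}
\begin{proof}
Let $U$ be a closed ball about $p$ on which the hypotheses hold. The sets $S_i=\{x\in U:w_i(x)\in\partial\gamma(x)\}$ are compact and contain $p$. The subdifferential of a finite convex function is the convex hull of the limits of nearby gradients \cite[Theorem 25.6]{Rock}. Therefore
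\begin{equation}\label{eq:sub}
\partial\gamma(x)=\mathrm{conv}\{w_i(x):i\text{ such that }x\in S_i\}\qquad\text{for }x\in\mathrm{int}\,U.
\end{equation}
For $x,z\in S_i$, the subgradient inequalities at $x$ and $z$ give, for some constant $C$,
\[
0\leq\gamma(z)-\gamma(x)-\ip{w_i(x)}{z-x}\leq\ip{w_i(z)-w_i(x)}{z-x}\leq C\|z-x\|^2.
\]
This estimate and the Lipschitz continuity of $w_i$ are the hypotheses of the $C^{1,1}$ Whitney extension theorem \cite[Chapter VI, Theorem 4]{Stein}. It provides $c_i\in C^{1,1}(\R^n)$ with $c_i=\gamma$ and $\nabla c_i=w_i$ on $S_i$. By \eqref{eq:sub}, the $S_i$ cover $\mathrm{int}\,U$, so $\max_ic_i\geq\gamma$ there.

It remains to show that $c_i\leq\gamma$ near $p$. Choose $d$ with $\ip{w_i(p)}{d}=1$ and $\ip{w_j(p)}{d}=0$ for $j\neq i$. On a small open ball $U'\subset U$ about $p$, we have $\ip{\nabla c_i}{d}\geq1/2$ and $\ip{w_j}{d}\leq1/2$ for $j\neq i$. By \eqref{eq:sub}, the slope of $\gamma$ along $d$ is at most $1/2$ on $U'\setminus S_i$.

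Fix $t_0>0$ with $p+t_0d\in U'$. Since $w_i(p)\in\partial\gamma(p)$, we have $\gamma(p+t_0d)-\gamma(p)\geq t_0$. So, for $x$ near $p$, the segment $[x,x+t_0d]$ lies in $U'$ and $\gamma$ increases along it by more than $t_0/2$. The segment must therefore meet $S_i$. If $x+td$ is its first point in $S_i$, then
\[
\gamma(x)\geq\gamma(x+td)-\frac t2=c_i(x+td)-\frac t2\geq c_i(x).\qedhere
\]
\end{proof}

\end{document}
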